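\documentclass[12pt]{amsart}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\FF}{{\mathbb F}}

\begin{document}

\centerline{\large\bf A DIRECT PROOF OF THE LIMIT THEOREM}
\smallskip
\centerline{\large\bf FOR THE GRENANDER ESTIMATOR AT ZERO}
\vspace{.4cm}
\centerline{Claude. Autonomous unpublished manuscript}
\vspace{.55cm}

\begin{quotation}
\small
\noindent {\it Abstract:}
We give a short proof of the theorem of Balabdaoui, Jankowski, Pavlides, Seregin and Wellner on the Grenander estimator near zero. When the sample is built from the arrival times of a Poisson process, the rescaled estimator is a step function whose endpoints and heights converge almost surely. This follows from the strong law of large numbers and one inequality for chords of a concave function. The original assertion about the relative error is false for unbounded densities whose distribution function is regularly varying with exponent one. We find the correct limit in that case, and prove the rest of the theorem as stated.
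\end{quotation}

\section{Introduction and Main Results}
\label{sec:intro}

Let $f_0$ be a non-increasing density on $(0,\infty)$ with distribution function $F_0$, and let $\FF_n$ be the empirical distribution function of $n$ independent observations from $f_0$. The maximum likelihood estimator of \citet{Gr56} is the slope of the least concave majorant of $\FF_n$ on $[0,\infty)$. We write $\widehat f_n$ for its right-continuous version.

\citet{WS93} found the limit law of $\widehat f_n(0)$ for bounded $f_0$, and \citet{KL06} treated $\widehat f_n(cn^{-\alpha})$ for $0<\alpha<1$. \citet{BJPSW}, henceforth BJPSW, allowed $f_0$ to be unbounded. They assumed only that, for some $\gamma\in(0,1]$,
\begin{equation}
\label{RV}
\lim_{x\to0+}\frac{F_0(tx)}{F_0(x)}=t^\gamma,\qquad t>0,
\end{equation}
and studied both the process $\widehat f_n$ and its relative error on the scale $a_n$ given by $nF_0(a_n)\to1$. We quote their statements from the arXiv version.

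Let $\NN$ be a Poisson process of rate one, and let $\widehat h_\gamma$ be the right derivative of the least concave majorant of $t\mapsto\NN(t^\gamma)$ on $[0,\infty)$. For $c>0$, and $n$ so large that $f_0(ca_n)>0$, put
\[
R_n(c)=\sup_{0<x\le ca_n}\left|\frac{\widehat f_n(x)}{f_0(x)}-1\right|,
\qquad
R_\infty(c)=\sup_{0<t\le c}\left|\frac{t^{1-\gamma}\widehat h_\gamma(t)}{\gamma}-1\right|.
\]

\begin{thm}
\label{thm:main}
Assume \eqref{RV} and $nF_0(a_n)\to1$, and fix $c>0$.\\
(i) \ $na_n\widehat f_n(a_nt)\Rightarrow\widehat h_\gamma(t)$ in $D[0,\infty)$ with the Skorohod topology.\\
(ii) \ If $\gamma<1$ or $f_0(0+)<\infty$, then $R_n(c)\to_d R_\infty(c)$.\\
(iii) \ If $\gamma=1$ and $f_0(0+)=\infty$, then $R_n(c)\to_d \max\{1,R_\infty(c)\}$.\\
Moreover, there are versions of the $\widehat f_n$, defined on the same space as $\NN$, for which these limits hold almost surely.
\end{thm}

This is Theorem 1.1 of BJPSW, except that they assert the limit $R_\infty(c)$ in case (iii) as well. To compare the two limits, write $Y_1=\widehat h_1(0)=\sup_{t>0}\NN(t)/t$.

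\begin{cor}
\label{cor:one}
If $\gamma=1$, then $R_\infty(c)=Y_1-1$, which has distribution function $x/(1+x)$ for $x\ge0$. Thus the limit in (iii) has distribution function $1_{[1,\infty)}(x)\,x/(1+x)$, with an atom of mass $1/2$ at $1$.
\end{cor}

\begin{rem}
\label{rem:false}
The change in (iii) is necessary, as can be seen directly. If $f_0(0+)=\infty$, then $\widehat f_n(x)/f_0(x)\to0$ as $x\searrow0$, because $\widehat f_n$ is bounded. So $R_n(c)\ge1$ for every $n$, whereas $P(Y_1-1<1)=1/2$. An example with $\gamma=1$ is $f_0(x)=\log(1/x)$ on $(0,1)$, for which $F_0(x)=x+x\log(1/x)$. The proof in BJPSW uses uniform convergence of $1/(na_nf_0(a_nt))$ up to $t=0$, and this fails in case (iii). Their Corollary 1.3(iii), on densities of order $(\log(1/x))^\beta$, needs the same change when $\beta>0$.
\end{rem}

The only earlier proof of (i) known to us is that of BJPSW. It starts from weak convergence of the empirical counting process, and passes to argmax functionals by an extension of the switching relation of \citet{Gro85}. These functionals are localized by binomial tail bounds, separately for $\gamma<1$ and $\gamma=1$. The limiting argmax is shown to be unique, the argmax theorem of \citet{Fe04} gives the finite-dimensional limits, and a further argument gives tightness in $D[0,\infty)$.

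The proof below needs none of these steps. It uses two classical devices: the min--max formula of isotonic estimation (see \citet{RWD88}), and the representation of order statistics by exponential partial sums. The idea of using that representation to make extremes converge almost surely is familiar from \citet{LWZ81}. For the single value $\widehat f_n(0)$ and bounded $f_0$, the description by order statistics and partial sums goes back to \citet{WS93}. What we add is the truncation inequality \eqref{key}. It replaces each supremum in the min--max formula by a finite maximum, with a bound on the relative error that depends on neither $n$ nor $F_0$.

Section~\ref{sec:chords} contains this deterministic argument, and Section~\ref{sec:mix} illustrates case (iii) with a mixture model. Theorem~\ref{thm:main} and Corollary~\ref{cor:one} are deduced in Appendix A. The standard facts that we quote are stated in Appendix B.

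\section{Chord slopes}
\label{sec:chords}

Fix real numbers $0=T_0<T_1<\cdots$ with $T_j/j\to1$. For each $n\in\{1,2,\ldots,\infty\}$, suppose we are given points $0=x_{n,0}<x_{n,1}<\cdots$, indexed by the integers $0\le j\le n$, and a non-decreasing concave function $\Lambda_n:[0,\infty)\to[0,\infty)$ such that
\begin{equation}
\label{levels}
\Lambda_n(x_{n,j})=T_j\qquad\text{for all }j.
\end{equation}
Let $H_n(t)=\#\{j\ge1:x_{n,j}\le t\}$, and let $\widehat H_n$ be the least concave majorant of $H_n$ on $[0,\infty)$.

\begin{thm}
\label{thm:det}
Suppose that $\Lambda_n\to\Lambda_\infty$ pointwise and that $\Lambda_\infty$ is strictly increasing. Then, for $n\le\infty$, the function $\widehat H_n$ is finite and is affine on each $[x_{n,k-1},x_{n,k}]$, with slope $h_{n,k}$ say. For every fixed $k\ge1$,
\[
x_{n,k}\to x_{\infty,k}\qquad\text{and}\qquad h_{n,k}\to h_{\infty,k}.
\]
\end{thm}

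We first recall the min--max formula, with a proof that covers infinitely many points. For $i<j$ define the chord slope
\[
s_n(i,j)=\frac{j-i}{x_{n,j}-x_{n,i}} .
\]

\begin{lem}
\label{lem:minmax}
Let $n\le\infty$. If $\sup_{j\ge1}s_n(0,j)<\infty$, then $\widehat H_n$ is finite and is affine on each $[x_{n,k-1},x_{n,k}]$, with slope
\begin{equation}
\label{minmax}
h_{n,k}=\min_{0\le i<k}\ \sup_{j\ge k}\ s_n(i,j).
\end{equation}
\end{lem}

\par\noindent
{\bf Proof.}
Drop the index $n$, and let $h\in(0,\infty)$ be the right side of \eqref{minmax}. Put $b_j=j-hx_j$, so that $s(i,j)\le h$ if and only if $b_j\le b_i$. An index $i$ attaining the minimum in \eqref{minmax} thus has $b_j\le b_i$ for all $j\ge k$. Hence the whole sequence $(b_j)$ attains its maximum at some $p<k$. The increasing line $\ell(t)=p+h(t-x_p)$ then satisfies $\ell(x_j)\ge j$ for all $j$. So $\ell\ge H$, and therefore $\ell\ge\widehat H$. Conversely, $\widehat H$ lies above the chords of $H$, so for $t\in[x_{k-1},x_k]$,
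\[
\widehat H(t)\ \ge\ \sup_{j\ge k}\,\{p+s(p,j)(t-x_p)\}\ \ge\ \ell(t).
\]
Thus $\widehat H=\ell$ on this interval.
\hfill$\Box$
\medskip

\par\noindent
{\bf Proof of Theorem~\ref{thm:det}.}
If $0\le u<x_{\infty,k}<v$, then $\Lambda_n(u)<T_k<\Lambda_n(v)$ for large $n$, and so $u<x_{n,k}<v$. Hence $x_{n,k}\to x_{\infty,k}$.

Now fix $i<k$, and put $r_j=(j-i)/(T_j-T_i)$ for $j>i$. Since $r_j\to1$, the numbers $\rho_m=\sup_{j\ge m}r_j/r_m\ge1$ are finite and tend to $1$. By \eqref{levels},
\[
\frac{s_n(i,j)}{r_j}=\frac{\Lambda_n(x_{n,j})-\Lambda_n(x_{n,i})}{x_{n,j}-x_{n,i}},
\]
which is non-increasing in $j$ because $\Lambda_n$ is concave. So $s_n(i,j)\le\rho_m\,s_n(i,m)$ whenever $j\ge m$. For every integer $m\ge k$ and every $m\le n\le\infty$, this gives
\begin{equation}
\label{key}
\max_{k\le j\le m}s_n(i,j)\ \le\ \sup_{j\ge k}s_n(i,j)\ \le\ \rho_m\max_{k\le j\le m}s_n(i,j).
\end{equation}
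In particular the suprema are finite, and Lemma~\ref{lem:minmax} applies. Each $s_n(i,j)$ converges to $s_\infty(i,j)$, so letting $n\to\infty$ and then $m\to\infty$ in \eqref{key} yields
\[
\sup_{j\ge k}s_n(i,j)\to\sup_{j\ge k}s_\infty(i,j).
\]
Taking the minimum over $i=0,\ldots,k-1$ gives $h_{n,k}\to h_{\infty,k}$.
\hfill$\Box$

\section{Application to Mixtures}
\label{sec:mix}

Case (iii) includes the example that motivated BJPSW. Let $\Phi$ be the standard normal distribution function, and let $X$ have distribution function $(1-\epsilon)\Phi+\epsilon\Phi(\cdot-\mu)$, where $0<\epsilon<1$ and $\mu>0$. The $p$-value $1-\Phi(X)$ has density
\[
f_0(y)=1-\epsilon+\epsilon\exp\{\mu\Phi^{-1}(1-y)-\mu^2/2\},\qquad 0<y<1.
\]
This density is decreasing and unbounded, and BJPSW show in their Section 4.1 that it satisfies \eqref{RV} with $\gamma=1$. Hence $R_n(c)\to_d\max\{1,Y_1-1\}$. Under the null hypothesis $\epsilon=0$ the limit is $Y_1-1$. So the relative errors have different limits in the two models, although the rescaled estimators have the same limit $\widehat h_1$.

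\section*{Appendix A: Proofs for Section 1}

\par\noindent
{\bf Proof of Theorem~\ref{thm:main}.}
Since $F_0(a_n)\to0$, we have $a_n\to0$. So \eqref{RV} gives
\[
L_n(t)\equiv nF_0(a_nt)\to t^\gamma,\qquad t\ge0.
\]
Let $T_0=0$ and let $T_1<T_2<\cdots$ be the arrival times of $\NN$. By {\bf B1} we may take the ordered sample of size $n$ to be $F_0^{-1}(T_j/T_{n+1})$, $1\le j\le n$. We work on the event $T_j/j\to1$, which has probability one. With $F_0^{-1}(0)=0$, set
\begin{align*}
x_{n,j}&=a_n^{-1}F_0^{-1}(T_j/T_{n+1}), & \Lambda_n(t)&=(T_{n+1}/n)\,L_n(t),\\
x_{\infty,j}&=T_j^{1/\gamma}, & \Lambda_\infty(t)&=t^\gamma .
\end{align*}
As $F_0$ is continuous and concave, the hypotheses of Theorem~\ref{thm:det} hold, with $H_n(t)=n\FF_n(a_nt)$ and $H_\infty(t)=\NN(t^\gamma)$. The right derivatives of $\widehat H_n$ and $\widehat H_\infty$ are
\[
h_n(t)\equiv na_n\widehat f_n(a_nt)\qquad\text{and}\qquad h_\infty(t)\equiv\widehat h_\gamma(t).
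\]
Thus $h_n=h_{n,k}$ on $[x_{n,k-1},x_{n,k})$ for $n\le\infty$, and these endpoints and heights converge.

To prove (i), fix $K>0$ and choose $m$ with $x_{\infty,m}>K$. Let $\lambda_n$ map $x_{n,k}$ to $x_{\infty,k}$ for $0\le k\le m$, be linear between these points, and continue with slope one. For large $n$ we have $x_{n,m}>K$, and then
\begin{align*}
\sup_{t\le K}|\lambda_n(t)-t|&\le\max_{k\le m}|x_{n,k}-x_{\infty,k}|\to0,\\
\sup_{t\le K}|h_n(t)-h_\infty(\lambda_n(t))|&\le\max_{k\le m}|h_{n,k}-h_{\infty,k}|\to0 .
\end{align*}
By {\bf B2}, $h_n\to h_\infty$ in $D[0,\infty)$.

For (ii) and (iii), put $g_n(t)=1/(na_nf_0(a_nt))$ and $g_\infty(t)=t^{1-\gamma}/\gamma$, so that $R_n(c)=\sup_{(0,c]}|h_ng_n-1|$ for $n\le\infty$. Since $f_0$ is non-increasing,
\[
\frac{L_n(t+\delta)-L_n(t)}{\delta}\le\frac1{g_n(t)}\le\frac{L_n(t)-L_n(t-\delta)}{\delta},\qquad 0<\delta<t\le c.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $g_n\to g_\infty$ on $(0,c]$. The convergence is uniform on compact subsets of $(0,c]$, because the $g_n$ are monotone and $g_\infty$ is continuous.

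Almost surely $x_{\infty,m-1}<c<x_{\infty,m}$ for some $m\ge1$, and then $x_{n,m-1}<c<x_{n,m}$ for all large $n$. On each of the $m$ intervals $[x_{n,k-1},x_{n,k})\cap(0,c]$, the function $h_ng_n=h_{n,k}g_n$ is monotone. So the supremum of $|h_ng_n-1|$ over the interval is the larger of its two end values, taken as one-sided limits at open ends. Hence, for large $n$ and for $n=\infty$,
\[
R_n(c)=\max\{\,|h_{n,1}\,g_n(0+)-1|,\ R_n'\,\},
\]
where $R_n'$ is the largest of the other $2m-1$ end values. Those ends converge to points of $(0,c]$, and so $R_n'\to R_\infty'$. It remains to consider $g_n(0+)$.

If $f_0(0+)<\infty$, then $F_0(x)\sim f_0(0+)x$ as $x\searrow0$. So $\gamma=1$ and $g_n(0+)\sim1/(nF_0(a_n))\to1=g_\infty(0+)$, which gives $R_n(c)\to R_\infty(c)$.

If $f_0(0+)=\infty$, then $g_n(0+)=0$ for finite $n$, and $R_n(c)\to\max\{1,R_\infty'\}$. When $\gamma<1$ we also have $g_\infty(0+)=0$, so this limit is $R_\infty(c)$. This completes (ii). When $\gamma=1$ we have $g_\infty\equiv1$, so for $n=\infty$ the two end values of the first interval agree. Then $R_\infty'=R_\infty(c)$, which proves (iii).
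\hfill$\Box$
\medskip

\par\noindent
{\bf Proof of Corollary~\ref{cor:one}.}
Almost surely $\NN(t)/t\to1$, so no line of slope less than one majorizes $\NN$. Hence $\widehat h_1\ge1$ everywhere. As $\widehat h_1$ is non-increasing and right-continuous, $R_\infty(c)=\widehat h_1(0)-1$. Now apply {\bf B3}.
\hfill$\Box$

\section*{Appendix B: Standard Facts}

\noindent
{\bf B1.} If $T_j$ is the $j$th partial sum of independent standard exponential variables, then $(T_1/T_{n+1},\ldots,T_n/T_{n+1})$ is distributed as the order statistics of $n$ independent Uniform$(0,1)$ variables; see \citet[Chapter 8]{SW86}. Applying the quantile function $F_0^{-1}$ gives the order statistics of a sample from $F_0$.
\medskip

\noindent
{\bf B2.} A sequence $y_n$ converges to $y$ in the Skorohod topology of $D[0,\infty)$ if and only if, for each $K>0$, there are increasing homeomorphisms $\lambda_n$ of $[0,\infty)$ such that $\lambda_n(t)-t\to0$ and $y_n(t)-y(\lambda_n(t))\to0$ uniformly on $[0,K]$; see \citet[Chapter 3, Proposition 5.3]{EK86}.
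\medskip

\noindent
{\bf B3.} For $y\ge1$, $P(\sup_{t>0}\NN(t)/t\le y)=1-1/y$; see \citet{Py59}. This fact is not used in the proof of Theorem~\ref{thm:main}.

\end{document}
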